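# Strategic Argumentation between Evenly Matched Parties Can Be Made Impartial

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strategic argumentation two parties hold private rules and may conceal those that hurt their case. We assume that their interests are opposed and that they are evenly matched: whenever exactly one party holds a rule, the holder is determined by an independent fair coin. We give a dialogue game in which both parties have optimal strategies that need no knowledge of the opponent's private rules. For any logic, however non-monotonic, the verdict under these strategies has *exactly* the distribution of the verdict of an impartial investigator as well informed as one party. If distinct rules are also statistically independent, the error of this game, with the best verdict rule, is within a factor $1+\sqrt2$ of the least error that any protocol achieves against parties who know each other's rules. Optimal play is PSPACE-complete. For parties who discover rules independently and cannot spy, we give a polynomial-time game with a weaker guarantee.

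## 1 Introduction and Motivation

Governatori, Olivieri, Scannapieco, Rotolo and Cristani (2013) study a dialogue game in which a Proponent and an Opponent take turns adding private rules to a public defeasible theory. They prove that finding a successful move is NP-complete. Two broader questions motivate their work. How should a debate be organised so that its outcome is just? And can a party choose safely what to disclose without knowing the other party's rules?

Non-monotonicity makes both questions difficult. A rule may help its holder in one context and defeat her in another. Each party therefore presents a selection of her rules, and the court cannot tell a concealed rule from one that was never found.

A natural benchmark is an *impartial investigator*, who is as good at finding rules as one of the parties and reports everything he finds. We show that a debate can reproduce his verdict exactly, in distribution. The parties must have opposed interests, be unable to fabricate rules, and be evenly matched rule by rule. Nothing is assumed about the logic, the distribution of the true theory, or what the parties know about each other.

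The protocol, which we call the *docket game*, has two stages. Each party first lodges the rules she may wish to use. The lodged rules are then called in an order fixed in advance, and a party who alone lodged a rule decides whether it enters the record. We prove the following.

1. **Impartiality** (Theorem 10). Lodging everything and then playing minimax is a safe strategy. If evenly matched parties play in this way then, for every true theory, the record has the same distribution as the investigator's findings. After an arbitrarily small perturbation, every Bayesian equilibrium gives nearly the investigator's verdict distribution (Theorem 12).
2. **Optimality** (Theorem 13). Suppose that distinct rules are also independent. Against parties who know each other's rules, no protocol has less than $\sqrt2-1$ times the investigator's error. If each rule always favours the same side, no protocol improves on the investigator at all.
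3. **Complexity** (Theorems 14 and 16). Solving the docket game is PSPACE-complete, and solving any exactly impartial protocol is NP-hard. If the parties discover rules independently and cannot spy, a one-round polynomial-time game is reliable whenever an efficient verdict rule is reliable on the rules that both have found.

Some change of protocol is needed. There are disputes between evenly matched parties in which the original game is almost always wrong, while the docket game with the same logic is almost always right (Theorem 6).

Section 2 illustrates the idea and Section 3 reviews related work. Sections 4 and 5 define the logic and the games. Section 6 presents the construction, Section 7 the lower bounds, and Section 8 the complexity results.

## 2 A Gentle Introduction to the Problem

The Proponent $\mathsf{Pr}$ wants to prove $l$, "the defendant has a credible alibi", and the Opponent $\mathsf{Op}$ wants to prevent this. The public rules are
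$$a\Rightarrow l,\qquad b\Rightarrow l,\qquad a,b\Rightarrow\neg l,$$
and the last is superior to the other two. The private rules are $r_1:\ \Rightarrow a$ and $r_2:\ \Rightarrow b$. Either alibi proves $l$ by itself, but together they discredit each other.

Give each private rule to one party by a fair coin. The court cannot simply ask $\mathsf{Pr}$ for her rules and apply the logic, because she will conceal one if she holds both.

Suppose instead that the parties declare their rules, and that declaring a rule only earns the right to use it. The court calls $r_1$ and then $r_2$, and each time the holder says "in" or "out". To settle ties, let $\mathsf{Pr}$ rank the records as
$$\emptyset\prec\{r_1,r_2\}\prec\{r_1\}\prec\{r_2\},$$
and let $\mathsf{Op}$ rank them in the reverse order. Backward induction gives the following.

| Rules of $\mathsf{Pr}$ | Rules of $\mathsf{Op}$ | Final record |
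|---|---|---|
| $\{r_1,r_2\}$ | $\emptyset$ | $\{r_2\}$ |
| $\{r_2\}$ | $\{r_1\}$ | $\{r_1\}$ |
| $\{r_1\}$ | $\{r_2\}$ | $\{r_1,r_2\}$ |
| $\emptyset$ | $\{r_1,r_2\}$ | $\emptyset$ |

The last column is a permutation of the first. The record is thus distributed as an honest report of $\mathsf{Pr}$'s rules would be, although both parties act strategically. Moreover, nobody gains by failing to declare a rule. We shall see that both facts hold for every theory, also when some rules are held by both parties or by neither.

## 3 Related Work

Later work on the game of Governatori et al. (2013) treats other semantics, collusion and espionage (Maher 2016, 2020); see the survey by Governatori, Maher and Olivieri (2021). That work includes PSPACE-completeness results for winning strategies. It concerns the cost of playing a given game, whereas our main concern is the accuracy of the verdict.

Rahwan, Larson and Tohmé (2009) characterise when the direct mechanism for grounded semantics is strategy-proof. Their conditions restrict the argument graph. We leave the theory unrestricted and change the mechanism.

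Milgrom and Roberts (1986), Lipman and Seppi (1995) and Glazer and Rubinstein (2001) study what can be learned from competing parties who know the state. Debates between informed agents are also studied by Irving, Christiano and Amodei (2018) and Kovařík and Carey (2019). Heckett and Conitzer (2025) consider the design of the judging rule when arguments are verifiable.

The closest predecessor of our main theorem is due to Shin (1998), from whom we take the benchmark. He shows that adversarial procedure outperforms an arbitrator who is on average as well informed as the parties, in a model where the dispute turns on a single signal. To our knowledge, no such comparison was known for arbitrarily interacting pieces of evidence.

The counting argument in Lemma 9 is known in combinatorics. In Boolean form it says that, for a fixed order of variables, a formula is true under as many quantifier prefixes as it has satisfying assignments. It underlies order shattering (Anstee, Rónyai and Sali 2002) and the lex game (Felszeghy, Ráth and Rónyai 2006). Peres, Schramm, Sheffield and Wilson (2007) prove a similar uniformity result for random-turn selection games. In those settings the allocation of moves is given, while here it is private and can be misreported. Our contribution is a mechanism that preserves the counting identity and also makes full reporting optimal.

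## 4 Logic

### 4.1 Argumentation Logic

We use Defeasible Logic (Antoniou et al. 2001). A theory consists of facts, rules and an acyclic superiority relation $>$. We write $+\partial q$ if the literal $q$ is defeasibly provable and $-\partial q$ if it is defeasibly rejected. These conclusions can be computed in linear time (Maher 2001).

Our explicit theories contain only defeasible rules, for which the proof conditions are as follows. A rule is *applicable* if all its antecedents are provable, and *discarded* if one of them is rejected.

- $+\partial q$ is derived if some rule for $q$ is applicable, and each rule for the complement of $q$ is discarded or inferior to an applicable rule for $q$.
- $-\partial q$ is derived if all rules for $q$ are discarded, or if some rule $s$ for the complement is applicable and each rule for $q$ is discarded or not superior to $s$.

**Definition 1 (Dispute).** A *dispute* consists of facts $F$, public rules $R_0$, candidate private rules $R=\{r_1,\dots,r_n\}$, a superiority relation $>$, and a critical literal $l$. For $S\subseteq R$, put $f(S)=1$ if $(F,R_0\cup S,>)\vdash+\partial l$, and $f(S)=0$ otherwise.

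**Lemma 2.** *From a Boolean circuit with $n$ inputs one can build in polynomial time a dispute with the following property. The theory with rules $R_0\cup S$ proves $+\partial l$ if the circuit accepts the characteristic vector of $S$, and proves $+\partial\neg l$ and $-\partial l$ otherwise.*

*Proof.* Write the circuit with NAND gates, use an atom for each wire, and let $l$ be the output. For each input $x_i$, let $r_i$ be $\Rightarrow x_i$, superior to a public rule $\Rightarrow\neg x_i$. For each gate $y=\mathrm{NAND}(u,w)$, add the public rules $\Rightarrow y$ and $u,w\Rightarrow\neg y$, with the second superior to the first. By induction along the circuit, the true literal of each wire is provable and its complement is rejected. ∎

The results on impartiality and optimality use no property of $f$. They apply equally to other logics and to abstract argumentation under any semantics.

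### 4.2 Cases

A *case* is a triple $(W,A,B)$ with $A,B\subseteq W\subseteq R$. Here $W$ is the set of valid rules, $A$ is held by $\mathsf{Pr}$, and $B$ is held by $\mathsf{Op}$. The sets $A$ and $B$ may overlap. The party *in the right* is $\mathsf{Pr}$ if $f(W)=1$, and $\mathsf{Op}$ otherwise.

**Definition 3 (Case distributions).** A distribution on cases is

- *symmetric* if, for each single rule $r$, it is unchanged by exchanging the membership of $r$ in $A$ with its membership in $B$;
- *rule-independent* if the triples $(\mathbf 1_{r\in W},\mathbf 1_{r\in A},\mathbf 1_{r\in B})$, for $r\in R$, are independent.

Symmetry is what we mean by evenly matched parties. The following two models are symmetric for *every* distribution of $W$.

- *Random split.* Each rule of $W$ goes to exactly one party by an independent fair coin. Then $f(W)$ is the conclusion of the parties' pooled theory.
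- *Independent discovery.* Given $W$, each party finds each $r\in W$ with probability $q_r\in(0,1)$, independently across rules and parties.

A *verdict rule* is a function $h:2^R\to[0,1]$, the probability of finding for $\mathsf{Pr}$ on a given record. The simplest choice is $h=f$. The impartial investigator sees $A$ and applies a verdict rule. His least possible error is
$$e_{\rm inv}=\min_h\mathbb E\,|f(W)-h(A)|=\mathbb E\min(p_A,1-p_A),$$
where $p_A=\mathbb P(f(W)=1\mid A)$. We define $e_{\rm com}$ in the same way, with $A\cap B$ in place of $A$.

## 5 Dialogue Games

Our lower bounds concern all ways of organising a debate, so we use a broad definition.

**Definition 4 (Protocol).** A *protocol* $\Pi$ is a finite two-player extensive game with perfect recall in which each play ends with one winner. Chance moves and private moves are allowed. Each move of a party carries a set of rules and is available only if she holds them. At each information set some move carries the empty set. In all other respects the game is independent of the case.

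Let $v_\Pi(A,B)$ be the probability that $\mathsf{Pr}$ wins under optimal play when both parties know $(A,B)$.

**Lemma 5.** *The value $v_\Pi(A,B)$ is nondecreasing in $A$ and nonincreasing in $B$.*

*Proof.* Giving a party more rules enlarges her set of strategies and changes nothing else. ∎

A strategy for $\mathsf{Pr}$ is *safe* if it uses only $A$ and what she observes during play, and yet wins with probability at least $v_\Pi(A,B)$, for all $(A,B)$ and against every strategy available to $\mathsf{Op}$. Safety for $\mathsf{Op}$ is defined dually. A safe strategy secures everything that could be secured by knowing the opponent's rules.

For a given case distribution, put
$$\mathrm{err}(\Pi)=\mathbb E\,|f(W)-v_\Pi(A,B)|,\qquad e_{\rm opt}=\inf_\Pi\mathrm{err}(\Pi).$$
Thus $\mathrm{err}(\Pi)$ is the probability of a wrong verdict when the parties know each other's rules. No guarantee that holds regardless of their knowledge can be better. Conversely, if the party in the right follows a safe strategy, the verdict is wrong with probability at most $\mathrm{err}(\Pi)$, whatever her opponent knows or does.

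### 5.1 Impartial Argumentation Problem

A protocol is *impartial for $h$* if $\mathbb E\,v_\Pi(A,B)=\mathbb E\,h(A)$ under every symmetric case distribution. Conditioning on $W$ preserves symmetry, so this identity then holds for each true theory separately.

> **Instance:** A dispute and a verdict rule $h$.
>
> **Question:** Is there a protocol that is impartial for $h$ and gives both parties safe strategies?

Call the game of Governatori et al. (2013) the *standard game*. In it $\mathsf{Op}$ starts if the public theory proves $l$, and $\mathsf{Pr}$ starts otherwise. The parties alternately add private rules. A move of $\mathsf{Pr}$ must make $l$ provable, and a move of $\mathsf{Op}$ must make its complement provable. A party who passes loses. This game can be almost as far from impartial as possible.

**Theorem 6.** *For every positive multiple $n$ of 20 there is a dispute of size polynomial in $n$ with the following property. Let $W=R$ be split at random. With probability at least $1-2\exp(-n/200)$ we have $f(W)=f(A)=1$, but $\mathsf{Op}$ wins the standard game however $\mathsf{Pr}$ plays.*

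*Proof.* Apply Lemma 2 to a circuit that accepts $S$ exactly when $0.4n\le|S|\le0.6n$ or $|S|=n$. By Hoeffding's inequality, $0.45n\le|A|\le0.55n$ with the stated probability. On this event $f(W)=f(A)=1$.

Since $f(\emptyset)=0$, $\mathsf{Pr}$ starts. She must play between $0.4n$ and $0.55n$ rules, and retains at most $0.15n$. Then $\mathsf{Op}$ brings the number of played rules to $0.7n$. This takes at most $0.3n\le|B|$ rules and makes $\neg l$ provable. Now $\mathsf{Pr}$ can reach only sizes between $0.7n$ and $0.85n$, so she must pass. ∎

## 6 Construction

We show that the answer to the Impartial Argumentation Problem is always yes.

**Definition 7 (Docket game).** Fix a verdict rule $h$ and a public order $r_1,\dots,r_n$ that does not depend on the case.

1. *Lodging.* The parties simultaneously submit sets $X\subseteq A$ and $Y\subseteq B$, which are then published.
2. *Hearing.* The record starts empty and the rules are called in order. A rule in $X\cap Y$ enters the record, and a rule outside $X\cup Y$ stays out. For a rule in $X\setminus Y$, $\mathsf{Pr}$ decides whether it enters. For a rule in $Y\setminus X$, $\mathsf{Op}$ decides. Decisions are public and final.
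3. *Verdict.* If the final record is $S$, then $\mathsf{Pr}$ wins with probability $h(S)$.

Given $h$, the court needs no knowledge of the case distribution, and it has to process only the lodged rules.

Fix a total order $\preceq$ on $2^R$ along which $h$ is nondecreasing. Maxima and minima of sets refer to this order. For $S\subseteq\{r_1,\dots,r_i\}$, we define the record $O_i(S;X,Y)$ reached by minimax play if the record after $i$ calls is $S$. Put $O_n(S;X,Y)=S$. For $i<n$ write $r=r_{i+1}$ and
$$s_0=O_{i+1}(S;X,Y),\qquad s_1=O_{i+1}(S\cup\{r\};X,Y),$$
and put
$$
O_i(S;X,Y)=\begin{cases}
\min(s_0,s_1)&\text{if } r\in Y\setminus X,\\
s_0&\text{if } r\notin X\cup Y,\\
s_1&\text{if } r\in X\cap Y,\\
\max(s_0,s_1)&\text{if } r\in X\setminus Y.
\end{cases}\tag{1}
$$
Note that $O_i$ depends on $X$ and $Y$ only through the rules $r_{i+1},\dots,r_n$. Write
$$O(X,Y)=O_0(\emptyset;X,Y),\qquad V(X,Y)=h(O(X,Y)).$$
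The *canonical strategy* of a party is to lodge all her rules and then make the choices prescribed by (1).

**Lemma 8.** *If $X\subseteq X'$ and $Y\supseteq Y'$, then $O(X,Y)\preceq O(X',Y')$.*

*Proof.* We show $O_i(S;X,Y)\preceq O_i(S;X',Y')$ for all $S$, by downward induction on $i$. For $i=n$ the two sides are equal.

Let $i<n$ and pass from $(X,Y)$ to $(X',Y')$. By the inductive hypothesis, neither $s_0$ nor $s_1$ decreases. Each of the four expressions in (1) is nondecreasing in $s_0$ and $s_1$. The line of (1) that applies to $r$ may also change, but only from the first line to another one, or from a middle line to the last. Since $\min(s_0,s_1)\preceq s_j\preceq\max(s_0,s_1)$ for $j=0,1$, such a change cannot decrease the result. ∎

**Lemma 9.** *Let $C\subseteq U\subseteq R$. Then $O$ maps the pairs $(X,Y)$ with $X\cap Y=C$ and $X\cup Y=U$ bijectively onto the sets $S$ with $C\subseteq S\subseteq U$.*

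*Proof.* Such a pair is an allocation of each rule of $D=U\setminus C$ to one party. Let $C_i$ and $D_i$ be the intersections of $C$ and $D$ with $\{r_{i+1},\dots,r_n\}$. We prove the following by downward induction on $i$:

> For every $S\subseteq\{r_1,\dots,r_i\}$, as the allocation of $D_i$ varies, $O_i(S;X,Y)$ takes each value $S\cup C_i\cup Z$ with $Z\subseteq D_i$ exactly once.

This is clear for $i=n$. Let $i<n$ and $r=r_{i+1}$. If $r\notin D$, the claim is the inductive hypothesis for $S$ or for $S\cup\{r\}$.

If $r\in D$, fix an allocation of $D_{i+1}$. It determines $s_0$ and $s_1$, which do not depend on who holds $r$. The two ways of allocating $r$ give $\max(s_0,s_1)$ and $\min(s_0,s_1)$, that is, $s_0$ and $s_1$ in some order. Now vary the allocation of $D_{i+1}$. By the inductive hypothesis, $s_0$ runs once through the required sets that omit $r$, and $s_1$ runs once through those that contain $r$.

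The case $i=0$ is the lemma. ∎

**Theorem 10 (Impartiality).** *For every dispute and every verdict rule $h$, the docket game has value $V(A,B)$, and the canonical strategies are safe. If both parties use them, the final record is $O(A,B)$. Under every symmetric case distribution,*
$$(W,O(A,B))\quad\text{has the same distribution as}\quad(W,A).$$
*In particular, the docket game is impartial for $h$.*

*Proof.* Suppose that $\mathsf{Pr}$ plays canonically and $\mathsf{Op}$ lodges $Y\subseteq B$. Let $S_i$ be the record after $i$ calls. By (1), $O_i(S_i;A,Y)$ is unchanged by an automatic step or a decision of $\mathsf{Pr}$, and a decision of $\mathsf{Op}$ cannot decrease it. Together with Lemma 8, this gives
$$S_n\succeq O(A,Y)\succeq O(A,B).$$
Hence $\mathsf{Pr}$ wins with probability at least $V(A,B)$. Dually, canonical play by $\mathsf{Op}$ ensures $S_n\preceq O(A,B)$. This proves the assertions about the value, safety and the record.

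Now condition on $W$, on $C=A\cap B$ and on $U=A\cup B$. Exchanging the holder of one rule of $U\setminus C$ preserves these three sets, and such exchanges connect all allocations of $U\setminus C$. By symmetry the allocation is therefore uniform. So $A$ is uniform among the sets between $C$ and $U$. By Lemma 9, so is $O(A,B)$. ∎

**Corollary 11.** *Under a symmetric case distribution, the docket game has error exactly $\mathbb E|f(W)-h(A)|$. For the best verdict rule this equals $e_{\rm inv}$. Hence $e_{\rm opt}\le e_{\rm inv}$.*

For the disputes of Theorem 6, the docket game with $h=f$ thus errs with probability at most $2\exp(-n/200)$.

A party might depart from the canonical strategy when doing so costs her nothing. A small perturbation makes such departures irrelevant. For $0<\eta<1$, the *$\eta$-docket game* lets $\mathsf{Pr}$ win with probability
$$(1-\eta)h(S)+\eta\lambda(X,Y),\qquad\lambda(X,Y)=\frac12+\frac{|X|-|Y|}{2n}.$$
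An *information structure* tells each party her own rules and a further signal from a finite set. The two signals may have any commonly known joint distribution with the case.

**Theorem 12.** *For every information structure and every Bayesian Nash equilibrium of the $\eta$-docket game, almost surely both parties lodge all their rules and the final record satisfies $h(S)=V(A,B)$. If the case distribution is symmetric, then*
$$\mathbb P(\mathsf{Pr}\text{ wins}\mid W)=(1-\eta)\,\mathbb E[h(A)\mid W]+\eta/2.$$

*Proof.* Put $v^*=(1-\eta)V(A,B)+\eta\lambda(A,B)$. In each case, canonical play by $\mathsf{Pr}$ makes her winning probability at least $v^*$, and canonical play by $\mathsf{Op}$ makes it at most $v^*$. So the Bayesian game has value $\mathbb Ev^*$. Since it is zero-sum, each strategy of an equilibrium $(\sigma,\tau)$ secures this value in expectation against every reply.

Against canonical play, $\mathsf{Pr}$ obtains at most $v^*$, and at most $v^*-\eta/(2n)$ if she withholds a rule. Therefore $\sigma$ lodges $A$ almost surely. Likewise $\tau$ lodges $B$.

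Call a decision in the hearing a *mistake* if it changes $h(O_i(S_i;A,B))$. By (1), such a change is to the mover's disadvantage. Suppose that under $(\sigma,\tau)$ there is, with positive probability, a first mistake and it is made by $\mathsf{Pr}$. Let $\mathsf{Op}$ follow $\tau$ until $\mathsf{Pr}$ makes a mistake or $\tau$ prescribes one, and play canonically from that point. Then $\mathsf{Pr}$ obtains at most $v^*$ always, and less with positive probability. This contradicts the guarantee of $\sigma$.

The same argument applies to $\mathsf{Op}$. So almost surely no mistake occurs, and $h(S)=V(A,B)$. The formula follows from Theorem 10 and from $\mathbb E[\lambda(A,B)\mid W]=1/2$. ∎

## 7 Optimality

Two parties together know more than one investigator, so a better protocol might be expected. When rules are independent and the parties may know each other's rules, the possible gain is small.

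We use Harris's inequality (Harris 1960) in its standard form: a coordinatewise nondecreasing function and a coordinatewise nonincreasing function of the same independent, finitely valued real random variables have covariance at most zero.

Call $f$ *unate* if $R$ can be partitioned into sets $R^+$ and $R^-$ so that adding a rule of $R^+$ never decreases $f$ and adding a rule of $R^-$ never increases it.

**Theorem 13.** *Let the case distribution be symmetric and rule-independent. Then*
$$(\sqrt2-1)\,e_{\rm inv}\ \le\ (\sqrt2-1)\,e_{\rm com}\ \le\ e_{\rm opt}\ \le\ e_{\rm inv}.$$
*If moreover $f$ is unate, then $e_{\rm opt}=e_{\rm inv}$.*

*Proof.* The last inequality is Corollary 11.

**First inequality.** Given $W$ and $A$, the set $A\cap B$ retains each $r\in A$ independently with probability $\mathbb P(r\in B\mid r\in A)$. This uses rule-independence and $A\subseteq W$. The investigator can perform this random deletion himself, so $e_{\rm inv}\le e_{\rm com}$.

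**Second inequality.** Fix a protocol with value $v$. We have
$$|f(W)-v(A,B)|=\int_0^1\mathbf 1\big[f(W)\ne\mathbf 1_{v(A,B)>t}\big]\,dt.$$
By Lemma 5, it therefore suffices to bound from below the error of a Boolean function $g(A,B)$ that is nondecreasing in $A$ and nonincreasing in $B$.

Condition on $A\cap B=C$. For $r\notin C$ let $z_r=\mathbf 1_{r\in A}-\mathbf 1_{r\in B}$. These variables are conditionally independent and determine $(A,B)$, and $g$ is a nondecreasing function of $z$. By symmetry, $(W,z)$ and $(W,-z)$ have the same conditional distribution. With all probabilities conditional on $C$, put
$$p=\mathbb P(f(W)=1),\qquad\gamma=\mathbb P(g(z)=1),\qquad\delta=\mathbb P(g(z)\ne f(W)).$$

Both $g(z)$ and $g(-z)$ have mean $\gamma$, and each differs from $f(W)$ with probability $\delta$. Harris's inequality gives $\mathbb P(g(z)=g(-z)=1)\le\gamma^2$. Hence
$$2\delta\ \ge\ \mathbb P\big(g(z)\ne g(-z)\big)\ \ge\ 2\gamma(1-\gamma).$$
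Also $\delta\ge|p-\gamma|$. Writing $m=\min(p,1-p)$ and $u=\min(\gamma,1-\gamma)$, we obtain
$$\delta\ge u(1-u),\qquad m\le u+\delta.$$

If $u\le1-1/\sqrt2$, then $u\le\sqrt2\,\delta$, and so $m\le(1+\sqrt2)\delta$. Otherwise $\delta\ge(\sqrt2-1)/2$, while $m\le1/2$. In both cases $\delta\ge(\sqrt2-1)m$. The average of $m$ over $C$ is $e_{\rm com}$, which proves the inequality.

**Unate case.** Put $Z=(A\cap R^+)\cup(B\cap R^-)$. By symmetry, $(W,Z)$ is distributed as $(W,A)$. Condition on $Z$. Let $y_r=\mathbf 1_{r\in B}$ for $r\in R^+$, and $y_r=-\mathbf 1_{r\in A}$ for $r\in R^-$. These variables are conditionally independent and determine $(A,B)$. By Lemma 5, the value $v$ is nonincreasing in $y$.

Given $(A,B)$, the events $r\in W$ are independent, and each is certain if either party holds $r$. By unateness, $\pi=\mathbb P(f(W)=1\mid A,B)$ is therefore nondecreasing in $y$. Let $\bar\pi$ and $\bar v$ be the means of $\pi$ and $v$ given $Z$. Harris's inequality yields
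$$
\mathbb E\big[\,|f(W)-v|\ \big|\ Z\big]
=\bar\pi+\bar v-2\,\mathbb E[\pi v\mid Z]
\ \ge\ \bar\pi(1-\bar v)+(1-\bar\pi)\bar v
\ \ge\ \min(\bar\pi,1-\bar\pi).
$$
The average of the right-hand side over $Z$ is $e_{\rm inv}$. ∎

Under the assumptions of Theorem 13, we can now say which disputes a debate can decide reliably. Let $W'$ be a fresh draw from the distribution of $W$ given $A$. Then $W'$ is a copy of $W$ with independent noise on each rule, and $\nu=\mathbb P(f(W)\ne f(W'))$ is a noise sensitivity of $f$ in the sense of Benjamini, Kalai and Schramm (1999). Since $\nu=\mathbb E[2p_A(1-p_A)]$ lies between $e_{\rm inv}$ and $2e_{\rm inv}$,
$$\frac{\sqrt2-1}{2}\,\nu\ \le\ e_{\rm opt}\ \le\ \nu.$$
Thus a protocol that is reliable against mutually informed parties exists exactly when the conclusion is stable under this noise. The constants depend neither on the logic nor on the number of rules.

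## 8 Complexity

With $h=f$, the court in the docket game only keeps the record and runs the logic once. The parties have a harder task, and some hardness is unavoidable.

**Theorem 14.**

1. *Given a dispute and sets $A,B$, deciding whether $\mathsf{Pr}$ wins the docket game with $h=f$ is PSPACE-complete.*
2. *Every protocol $\Pi$ that is impartial for $f$ satisfies $v_\Pi(A,\emptyset)=\max_{S\subseteq A}f(S)$. Hence, however impartial protocols are assigned to disputes, computing their value is NP-hard.*

*Proof.* (1) By Theorem 10 it suffices to solve the hearing with $X=A$ and $Y=B$. Its tree has depth at most $n$, and each leaf can be evaluated in polynomial time. Polynomial space therefore suffices.

For hardness, take a quantified Boolean formula $Q_1x_1\cdots Q_nx_n\,\varphi$; deciding its truth is PSPACE-complete (Stockmeyer and Meyer 1973). Apply Lemma 2 to $\varphi$. Give $r_i$ to $\mathsf{Pr}$ alone if $Q_i$ is existential, and to $\mathsf{Op}$ alone otherwise. The hearing is then the evaluation game of the formula.

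(2) The distribution concentrated on a case with $A=B=S$ is symmetric, so $v_\Pi(S,S)=f(S)$. By Lemma 5, $v_\Pi(A,\emptyset)\ge f(S)$ for every $S\subseteq A$.

Conversely, suppose that $f$ vanishes on all subsets of $A$. Under a random split of $A$, impartiality makes the expected value zero. The pair $(A,\emptyset)$ has positive probability, so $v_\Pi(A,\emptyset)=0$. NP-hardness follows from circuit satisfiability and Lemma 2. ∎

The maximum in (2) is the answer to the Strategic Argumentation Problem of Governatori et al. (2013). Their problem is therefore contained in every exactly impartial protocol.

If the parties' rules are really private, a weaker guarantee is available without any strategic computation. Assume independent discovery with known rates $q_r$. A *thinning* of a set keeps each of its rules $r$ independently with probability $q_r$. A *trial* on a set $S$ returns 1 with probability $h(S)$, and 0 otherwise.

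**Definition 15 (Cross-check game).** Fix $h$ and an integer $k\ge1$. The parties simultaneously lodge $X$ and $Y$. The court runs independent trials on $k$ fresh thinnings of each set. It deems $\mathsf{Pr}$ *credible* if all her trials return 1, and $\mathsf{Op}$ *credible* if all his trials return 0.

- If exactly one party is credible, that party wins.
- If neither is credible, a coin decides.
- If both are credible, the court runs one trial on $X\cap Y$ and rules *against* its result: $\mathsf{Pr}$ wins on 0, and $\mathsf{Op}$ wins on 1.

The reason for the last clause is that, when one party is honest, $X\cap Y$ is a thinning of the *other* party's set. The final trial therefore tends to agree with a credible party whose opponent is honest, and so points to the one who is misleading the court.

**Theorem 16.** *Assume independent discovery, with any distribution of $W$, and put $\varepsilon=\mathbb E|f(W)-h(A\cap B)|$. Suppose that the party in the right lodges all her rules, and that the other party's lodged set is conditionally independent of her rules given $W$. Then the cross-check game gives the wrong verdict with probability at most*
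$$k\varepsilon+\frac1{2k}.$$
*If the case distribution is also rule-independent, with given rational probabilities, then $h$ can be chosen so that the error is at most $5k\,e_{\rm opt}+1/(2k)$ and the court runs in expected time polynomial in $k$ and the input size.*

*Proof.* Condition on $W$, and suppose that $f(W)=1$; the other case is dual. Then $X=A$. If $\mathsf{Pr}$ loses, either she is not credible, or $\mathsf{Op}$ is credible and the trial on $A\cap Y$ returns 1. For the analysis, let this last trial always be run.

A thinning of $A$ is distributed as $A\cap B$. By the union bound, the first event has probability at most $k\,\mathbb E[1-h(A\cap B)\mid W]$.

For the second event, condition also on $Y$, and let $\beta$ be the probability that a trial on a thinning of $Y$ returns 1. Then $\mathsf{Op}$ is credible with probability $(1-\beta)^k$. Since $Y\subseteq W$ and $A$ is independent of $Y$ given $W$, the set $A\cap Y$ is itself a thinning of $Y$, independent of those made by the court. So the second event has probability
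$$\beta(1-\beta)^k\le\beta\exp(-k\beta)\le\frac1{2k}.$$
Averaging over $W$ gives the first bound.

For the second bound, let $p_r=\mathbb P(r\in W)$. Define a trial on $S$ by adding each $r\notin S$ independently with probability
$$\frac{p_r(1-q_r^2)}{1-p_rq_r^2}$$
and evaluating $f$ on the result. This samples $W$ given $A\cap B=S$. Hence
$$\varepsilon=\mathbb E\big[2h(A\cap B)(1-h(A\cap B))\big]\le2e_{\rm com}\le2(1+\sqrt2)\,e_{\rm opt}\le5e_{\rm opt},$$
where we used Theorem 13. The court runs at most $2k+1$ trials, each with one evaluation of a defeasible theory. ∎

For $k$ of order $\varepsilon^{-1/2}$ the first bound is $O(\sqrt\varepsilon)$. The party in the wrong may know all of $W$ and have unlimited computing power. He must only be ignorant of which valid rules his opponent found.

### 8.1 Discussion

*Unequal parties.* Suppose that the parties discover rules independently at different known rates $q_r$ and $q'_r$. After lodging, let the court strike each $r$ from the list of the party with the higher rate, independently with probability $1-\min(q_r,q'_r)/\max(q_r,q'_r)$. Lemma 8 applies to every outcome of these coins, so full lodging remains safe. The surviving lists are symmetric. Theorem 10 then matches an investigator with rates $\min(q_r,q'_r)$.

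*The symmetry assumption.* Invariance under exchanging the parties' entire holdings would not suffice in Theorem 10. In the example of Section 2, impartiality for $f$ forces $v_\Pi(R,\emptyset)=1$, by Theorem 14. If a single coin gives both rules to one party, then $\mathsf{Pr}$ wins with probability at least $1/2$, although $f(A)=0$ always.

*An open problem.* The docket game tolerates espionage but is hard to play. The cross-check game is easy to play, but its guarantee needs privacy. We do not know whether a protocol can be approximately impartial, tolerate espionage, and require only polynomial time of both the court and an honest party.

## 9 Summary

Concealment of rules can lead the standard dialogue game to the wrong verdict almost always. For opposed and evenly matched parties, prior lodging and a fixed order of presentation remove this distortion in any logic. Each party can safely lodge everything, and the record is then distributed exactly as the findings of an impartial investigator.

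When rules are also independent, the resulting error, with the best verdict rule, is optimal against mutually informed parties up to a factor $1+\sqrt2$. It is exactly optimal if the dispute is also unate. Exact impartiality entails NP-hardness, while independent and private discovery allows a polynomial-time game with a weaker guarantee.

## References

Anstee, R. P.; Rónyai, L.; and Sali, A. 2002. Shattering news. *Graphs and Combinatorics* 18.

Antoniou, G.; Billington, D.; Governatori, G.; and Maher, M. J. 2001. Representation results for defeasible logic. *ACM Transactions on Computational Logic* 2(2).

Benjamini, I.; Kalai, G.; and Schramm, O. 1999. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS* 90.

Felszeghy, B.; Ráth, B.; and Rónyai, L. 2006. The lex game and some applications. *Journal of Symbolic Computation* 41(6).

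Glazer, J., and Rubinstein, A. 2001. Debates and decisions: On a rationale of argumentation rules. *Games and Economic Behavior* 36(2).

Governatori, G.; Maher, M. J.; and Olivieri, F. 2021. Strategic argumentation. In *Handbook of Formal Argumentation*, volume 2.

Governatori, G.; Olivieri, F.; Scannapieco, S.; Rotolo, A.; and Cristani, M. 2013. Strategic argumentation is NP-complete. arXiv:1312.4287.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

Heckett, A., and Conitzer, V. 2025. Designing rules for choosing a winner in a debate. arXiv:2511.23454.

Irving, G.; Christiano, P.; and Amodei, D. 2018. AI safety via debate. arXiv:1805.00899.

Kovařík, V., and Carey, R. 2019. (When) is truth-telling favored in AI debate? arXiv:1911.04266.

Lipman, B. L., and Seppi, D. J. 1995. Robust inference in communication games with partial provability. *Journal of Economic Theory* 66(2).

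Maher, M. J. 2001. Propositional defeasible logic has linear complexity. *Theory and Practice of Logic Programming* 1(6).

Maher, M. J. 2016. Resistance to corruption of strategic argumentation. In *Proc. AAAI*.

Maher, M. J. 2020. Corruption and audit in strategic argumentation. arXiv:2008.13115.

Milgrom, P., and Roberts, J. 1986. Relying on the information of interested parties. *RAND Journal of Economics* 17(1).

Peres, Y.; Schramm, O.; Sheffield, S.; and Wilson, D. B. 2007. Random-turn Hex and other selection games. *American Mathematical Monthly* 114(5).

Rahwan, I.; Larson, K.; and Tohmé, F. 2009. A characterisation of strategy-proofness for grounded argumentation semantics. In *Proc. IJCAI*.

Shin, H. S. 1998. Adversarial and inquisitorial procedures in arbitration. *RAND Journal of Economics* 29(2).

Stockmeyer, L. J., and Meyer, A. R. 1973. Word problems requiring exponential time. In *Proc. STOC*.
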